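\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathbf{i}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{A Short Proof of the Cheeger Bound for Gabor Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Grohs and Rathmair proved that a signal is stably determined by the modulus of its Gabor transform, with a stability constant governed by the reciprocal of a Cheeger constant. We give a short, self-contained proof. A stereographic projection removes the poles from the problem, so that Cheeger's inequality is needed only for bounded smooth functions. The estimate for the logarithmic derivative, which is the hard part of the known proofs, is reduced to a computation for one M\"obius transformation. We use neither Hadamard factorization nor the formulas of Jensen and Poisson--Jensen, and we count no zeros. The proof covers the full range of exponents and lowers the order of the polynomial weight in the theorem.
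\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
Let $\varphi(t)=e^{-\pi t^2}$. The \emph{Gabor transform} of a signal $f$ is
$$
V_\varphi f(x,y):=\int_\R f(t)\varphi(t-x)e^{-2\pi\ii yt}\,dt,
$$
where the integral is read as a duality pairing if $f$ is a tempered distribution. \emph{Gabor phase retrieval}, which arises in ptychography and in audio processing, is the problem of recovering $f$, up to a unimodular factor, from $|V_\varphi f|$.

The solution is unique, but it can be very sensitive to errors. If $V_\varphi f_1$ and $V_\varphi f_2$ are concentrated on distant sets, then $f_1+f_2$ and $f_1-f_2$ produce nearly the same data. The main theorem of Grohs and Rathmair \cite[Theorem 2.9]{GR1} is a converse. It bounds the local stability constant at $f$ by a multiple of $1+h^{-1}$, where the Cheeger constant $h$ measures how hard it is to cut $|V_\varphi f|$ into two pieces.

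\subsection{What Makes the Known Proofs Long?}
The simplest proof we know of is the second one by Grohs and Rathmair \cite{GR2}, specialized to signals of one variable. Like the first, it applies a weighted Poincar\'e inequality to the meromorphic function $Q=V_\varphi g/V_\varphi f$. The zeros of $V_\varphi f$ then cause two difficulties.

First, $Q$ has poles. Both proofs therefore rest on a Cheeger inequality for meromorphic functions. It is developed in \cite[Appendix B]{GR1}, starting from a coarea formula for functions with singularities.

Second, the logarithmic derivative of $|V_\varphi f|$ appears, and it must be bounded independently of $f$. In \cite[Section 5.2]{GR1} this is done with Hadamard's factorization theorem and Jensen's formula. In \cite[Section 3]{GR2} one bounds the number of zeros in a disc, differentiates the Poisson--Jensen formula, and estimates the boundary integral and the sum over the zeros separately.

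\subsection{This Paper}
We replace each of these two parts by a short argument.
\begin{itemize}
\item We apply Cheeger's inequality to $2Q/(1+|Q|^2)$ instead of $Q$. This function is bounded and smooth, even at the poles of $Q$. The error made in the exchange is controlled pointwise by the difference of the measurements.
\item For a holomorphic function $H$ with $|H|<1$ on the unit disc, we bound a norm of $H'/H$ by a multiple of $\log(1/|H(0)|)$. When functions are multiplied, the first quantity is subadditive and the second is additive. Since $H$ is a limit of finite products of M\"obius transformations, it is enough to check one factor. The number of factors plays no role, and there is no boundary term.
\end{itemize}

\section{Summary of the Main Result}

\subsection{Statement of the Theorem}
The modulation space $M^{p,p}(\R)$ consists of the tempered distributions $f$ for which $\|f\|_{M^{p,p}}:=\|V_\varphi f\|_{L^p(\R^2)}$ is finite. We call $V_\varphi f$ \emph{centered} if $|V_\varphi f|$ attains its global maximum at the origin. Errors in the data on an open set $D\subset\R^2$ are measured, as in \cite{GR1}, by
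$$
\|w\|_{\mathcal D^{1,s}_{p,q}(D)}:=\|w\|_{L^p(D)}+\|w\|_{L^q(D)}+\|\nabla w\|_{L^p(D)}+\|(|x|+|y|)^s w\|_{L^q(D)}.
$$

\begin{definition}\label{def:cheeger}
Let $1\le p<\infty$, let $0\ne f\in M^{p,p}(\R)$, and let $D\subset\R^2$ be open and nonempty. The \emph{Cheeger constant} of $f$ on $D$ is
$$
h_{p,D}(f):=\inf_C\frac{\int_{\partial C\cap D}|V_\varphi f|^p\,d\ell}{\int_C|V_\varphi f|^p}.
$$
Here $\ell$ is arc length, and $C$ runs through the open subsets of $D$ such that $\partial C\cap D$ is smooth and $0<\int_C|V_\varphi f|^p\le\frac12\int_D|V_\varphi f|^p$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $1\le p<2$, $\frac{2p}{2-p}<q\le\infty$ and $s>1+\frac2p-\frac2q$. There is a constant $c$, depending only on $p,q,s$, with the following property. If $f,g\in M^{p,p}(\R)$, $f\neq0$, and $V_\varphi f$ is centered, then for every nonempty open set $D\subset\R^2$,
\begin{equation}\label{eq:main}
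\inf_{\alpha\in\R}\|V_\varphi f-e^{\ii\alpha}V_\varphi g\|_{L^p(D)}
\le c\,\bigl(1+h_{p,D}(f)^{-1}\bigr)\,\bigl\||V_\varphi f|-|V_\varphi g|\bigr\|_{\mathcal D^{1,s}_{p,q}(D)}.
\end{equation}
\end{theorem}

Every $s>3$ is admissible. For $D=\R^2$ the left side of \eqref{eq:main} equals $\inf_\alpha\|f-e^{\ii\alpha}g\|_{M^{p,p}}$, so the choice $s=6$ gives \cite[Theorem 2.9]{GR1}. The excluded case $f=0$ is trivial, since the left side is then the $L^p$ norm of the error in the data.

\subsection{Relation to Earlier Work}
The strategy of combining Cheeger's inequality with a weighted bound for the logarithmic derivative is that of \cite{GR1}. The use of the identity $|Q'|=|\nabla|Q||$ is due to Alaifari, Daubechies, Grohs and Yin \cite{ADGY}. From \cite{GR2} we take the triangle inequality that replaces an arbitrary constant by a unimodular one. That paper already has a constant independent of $f$ and allows general domains. Its weight has order $4$ for signals of one variable, and it also treats several variables, which we do not.

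Lemma \ref{lem:cheeger} is Cheeger's classical argument \cite{Cheeger}. Approximation by finite Blaschke products is a theorem of Carath\'eodory, see \cite[Theorem 5.1]{GMR}, and our explicit approximants follow Rudin \cite[Chapter 5]{Rudin}. We prove both results in the form needed. Our contribution is the use of the stereographic projection and of Blaschke approximation in this problem.

Later work on local stability includes \cite{Rathmair,APTW,FG,BDPRT}. The main theorems there concern other windows, other notions of Cheeger constant or special signals, and they do not contain Theorem \ref{thm:main}.

\subsection{Architecture of the Proof}
We identify $(x,y)\in\R^2$ with $z=x-\ii y\in\CC$. Expanding the exponent in the definition of $V_\varphi f$ gives the familiar Bargmann representation
\begin{equation}\label{eq:bargmann}
V_\varphi f(x,y)=e^{-\pi\ii xy}e^{-\pi|z|^2/2}F(z),\qquad
F(z):=e^{-\pi z^2/2}\int_\R f(t)e^{-\pi t^2+2\pi tz}\,dt.
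\end{equation}
The function $F$ is entire, because $z\mapsto e^{-\pi t^2+2\pi tz}$ is holomorphic with values in the Schwartz space. Let $G$ be the entire function associated with $g$ in the same way, and put
$$
u:=|V_\varphi f|,\qquad w:=|V_\varphi g|-|V_\varphi f|,\qquad Q:=\frac{V_\varphi g}{V_\varphi f}=\frac GF.
$$
Then $Q$ is meromorphic and $|Q|=1+w/u$. The Cauchy--Riemann equations give $|Q'|=|\nabla|Q||$ almost everywhere, and hence
\begin{equation}\label{eq:CR}
u|Q'|=u\,|\nabla(w/u)|=|\nabla w-w\nabla\log u|\quad\text{almost everywhere.}
\end{equation}
Section \ref{sec:first} bounds the left side of \eqref{eq:main} in terms of $w$ and $uQ'$. In view of \eqref{eq:CR} it then remains to bound $\nabla\log u$, which is done in Section \ref{sec:gabor}. Appendix \ref{app}, which is not needed for Theorem \ref{thm:main}, shows that for $p=2$ and $D=\R^2$ stability holds without any weight or centering.

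\subsection{Notation}
We write $B_R:=\{|z|<R\}$, $\|\cdot\|_p:=\|\cdot\|_{L^p(D)}$ and $h:=h_{p,D}(f)$. We assume $h>0$, since nothing is asserted otherwise. Gradients are taken pointwise almost everywhere. For the locally Lipschitz function $w$ this agrees with the distributional gradient.

\section{A First Stability Estimate}\label{sec:first}
In this section $1\le p<\infty$ is arbitrary, $f,g\in M^{p,p}(\R)$ and $f\ne0$.

\begin{lemma}\label{lem:cheeger}
For every bounded smooth function $\psi:D\to\R$ there is $m\in\R$ such that
$$
\|u(\psi-m)\|_p\le\frac ph\,\|u\nabla\psi\|_p.
$$
\end{lemma}

\begin{proof}
Let $m$ be a median of $\psi$ for the finite measure $u^p\,dx\,dy$ on $D$. Put $C_t:=\{\psi>t\}$ for $t>m$ and $C_t:=\{\psi<t\}$ for $t<m$. Each $C_t$ is open and carries at most half of the mass. By Sard's theorem, for almost every $t$ the set $\partial C_t\cap D$ is smooth and equals $\{\psi=t\}$, so that
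$$
h\int_{C_t}u^p\le\int_{\{\psi=t\}}u^p\,d\ell.
$$
Multiply by $p|t-m|^{p-1}$ and integrate over $t\in\R$. Fubini's theorem on the left, and the coarea formula followed by H\"older's inequality on the right, yield
$$
h\|u(\psi-m)\|_p^p\le p\int_D|\psi-m|^{p-1}|\nabla\psi|\,u^p
\le p\,\|u(\psi-m)\|_p^{p-1}\|u\nabla\psi\|_p.
$$
Since $\psi$ is bounded, $\|u(\psi-m)\|_p$ is finite, and the claim follows.
\end{proof}

\begin{proposition}\label{prop:first}
We have
$$
\inf_{\alpha\in\R}\|V_\varphi f-e^{\ii\alpha}V_\varphi g\|_p
\le5\|w\|_p+\frac{8p}{h}\left\|\frac{uQ'}{1+|Q|^2}\right\|_p.
$$
\end{proposition}

\begin{proof}
Let $\sigma(\zeta):=2\zeta/(1+|\zeta|^2)$, the horizontal part of the stereographic projection onto the unit sphere. Its differential has operator norm $|\partial\sigma|+|\bar\partial\sigma|=2/(1+|\zeta|^2)$, and
\begin{equation}\label{eq:sigma}
|\zeta-\sigma(\zeta)|=\frac{|\zeta|+|\zeta|^2}{1+|\zeta|^2}\,\bigl||\zeta|-1\bigr|\le2\bigl||\zeta|-1\bigr|.
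\end{equation}
The function $\sigma(Q)$ is bounded by $1$. It extends smoothly across the poles of $Q$, because $\sigma(Q)=\overline{\sigma(1/Q)}$. Applying Lemma \ref{lem:cheeger} to its real and imaginary parts, we find $m\in\CC$ with
\begin{equation}\label{eq:poincare}
\|u(\sigma(Q)-m)\|_p\le\frac{4p}{h}\left\|\frac{uQ'}{1+|Q|^2}\right\|_p.
\end{equation}
Write $m=|m|\lambda$ with $|\lambda|=1$. Then $|m-\lambda|=\bigl||m|-1\bigr|\le|Q-m|+\bigl||Q|-1\bigr|$. Together with \eqref{eq:sigma} this gives
$$
|Q-\lambda|\le2|Q-m|+\bigl||Q|-1\bigr|\le2|\sigma(Q)-m|+5\bigl||Q|-1\bigr|.
$$
After multiplication by $u$ this reads $|V_\varphi g-\lambda V_\varphi f|\le2u|\sigma(Q)-m|+5|w|$. Now take $L^p$ norms and use \eqref{eq:poincare}.
\end{proof}

\section{Stability of Gabor Phase Retrieval}\label{sec:gabor}

\subsection{Bounding the Logarithmic Derivative}
We first work on the unit disc and then rescale.

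\begin{lemma}\label{lem:log}
Let $1\le r<2$ and $c_r:=4\|1/z\|_{L^r(B_2)}<\infty$. If $H$ is entire, $|H|<1$ on $\overline{B_1}$ and $H(0)\ne0$, then
$$
\|H'/H\|_{L^r(B_{1/2})}\le c_r\log\frac1{|H(0)|}.
$$
\end{lemma}

\begin{proof}
\emph{Step 1 (Products of M\"obius transformations).}
For $0<|\zeta|<1$ let $b(z)=(z-\zeta)/(1-\bar\zeta z)$. On $B_{1/2}$ we have $|1-\bar\zeta z|\ge\frac12$. Since $1-|\zeta|^2\le2\log(1/|\zeta|)$, it follows that
$$
\left|\frac{b'(z)}{b(z)}\right|=\frac{1-|\zeta|^2}{|z-\zeta|\,|1-\bar\zeta z|}\le\frac{4}{|z-\zeta|}\log\frac1{|b(0)|},
$$
and therefore
\begin{equation}\label{eq:blaschke}
\|b'/b\|_{L^r(B_{1/2})}\le c_r\log\frac1{|b(0)|}.
\end{equation}
Both $b'/b$ and $\log(1/|b(0)|)$ turn products into sums. By the triangle inequality, \eqref{eq:blaschke} holds for every finite product $b$ of such factors.

\emph{Step 2 (Approximation).}
Let $P_n$ be the $n$th Taylor polynomial of $H$ at $0$, with $n\ge1$ so large that $|P_n|<1$ on $\overline{B_1}$. The polynomial $P_n^*(z):=z^n\overline{P_n(1/\bar z)}$ has the same modulus as $P_n$ on the unit circle, so $|P_n^*|<1$ on $\overline{B_1}$ by the maximum principle. Factor the monic polynomial $z^{2n}+P_n$, and then reverse and conjugate its coefficients:
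$$
z^{2n}+P_n(z)=\prod_{j=1}^{2n}(z-\zeta_j),\qquad 1+z^nP_n^*(z)=\prod_{j=1}^{2n}(1-\bar\zeta_jz).
$$
The first polynomial does not vanish at $0$, and the second has no zero in $\overline{B_1}$. Hence $0<|\zeta_j|<1$ for all $j$, and \eqref{eq:blaschke} applies to
$$
b_n:=\frac{z^{2n}+P_n}{1+z^nP_n^*}.
$$
We have $b_n(0)=H(0)$, and $b_n\to H$ locally uniformly in $B_1$ because $|z^nP_n^*|\le|z|^n$. Thus $b_n'/b_n\to H'/H$ in $B_1$ outside the zeros of $H$, and Fatou's lemma completes the proof.
\end{proof}

\begin{corollary}\label{cor:log}
Let $1\le r<2$ and $s>1+2/r$. If $f\ne0$ and $V_\varphi f$ is centered, then
$$
\|(1+|z|)^{-s}\nabla\log u\|_{L^r(\R^2)}\le c_{r,s},
$$
where $c_{r,s}<\infty$ depends only on $r$ and $s$.
\end{corollary}

\begin{proof}
By \eqref{eq:bargmann}, centering means that $|F(z)|\le|F(0)|e^{\pi|z|^2/2}$; in particular $F(0)\ne0$. For $R>0$ we may therefore apply Lemma \ref{lem:log} to $H(z):=e^{-3\pi R^2}F(2Rz)/F(0)$. After a change of variables it gives
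$$
\|F'/F\|_{L^r(B_R)}\le3\pi c_rR^2(2R)^{2/r-1}.
$$
Since $|\nabla\log u|\le|F'/F|+\pi|z|$, we obtain $\|\nabla\log u\|_{L^r(B_R)}\le c_r'R^{1+2/r}$, with $c_r'$ depending only on $r$. Finally, $(1+|z|)^{-s}\le2^s\sum_{j\ge0}2^{-js}\mathbf 1_{B_{2^j}}(z)$, so we can take
\[
c_{r,s}:=2^sc_r'\sum_{j\ge0}2^{-j(s-1-2/r)}.\qedhere
\]
\end{proof}

\subsection{Combining the Estimates}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Define $r$ by $\frac1r=\frac1p-\frac1q$. The assumptions give $1\le r<2$ and $s>1+2/r$. By \eqref{eq:CR}, H\"older's inequality and Corollary \ref{cor:log},
$$
\|uQ'\|_p\le\|\nabla w\|_p+\|w\nabla\log u\|_p\le\|\nabla w\|_p+c_{r,s}\|(1+|z|)^sw\|_q.
$$
Proposition \ref{prop:first} now yields
$$
\inf_{\alpha\in\R}\|V_\varphi f-e^{\ii\alpha}V_\varphi g\|_p
\le5\|w\|_p+\frac{8p}h\Bigl(\|\nabla w\|_p+c_{r,s}\|(1+|z|)^sw\|_q\Bigr).
$$
As $(1+|z|)^s\le2^s\bigl(1+(|x|+|y|)^s\bigr)$, this proves \eqref{eq:main}.
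\end{proof}

\appendix
\section{The Endpoint $p=2$}\label{app}
Corollary \ref{cor:log} fails for $r=2$ as soon as $u$ has a zero. For $p=2$, however, the last term in Proposition \ref{prop:first} can be estimated directly. The computation is a two-function version of Carlen's identity $\|\nabla u\|_2^2=\pi\|u\|_2^2$ \cite{Carlen}. An $H^1$ stability estimate for a dense set of signals $f$ was proved in \cite[Theorem 7]{APTW}.

\begin{theorem}
Let $D=\R^2$ and $f,g\in M^{2,2}(\R)=L^2(\R)$ with $f\ne0$. Then
$$
\inf_{\alpha\in\R}\|f-e^{\ii\alpha}g\|_{M^{2,2}}\le5\|w\|_2+16\,h_{2,\R^2}(f)^{-1}\|\nabla w\|_2.
$$
\end{theorem}

\begin{proof}
We may assume $g\ne0$. Put $v:=|V_\varphi g|$, $a:=\nabla\log u$ and $b:=\nabla\log v$. Each of $u^2$, $v^2$ and $uv$ has the form $\rho=|E|e^{-\pi|z|^2}$ with $E\not\equiv0$ entire. Outside the zeros of $E$ we have $\Delta\log\rho=-4\pi$, that is,
$$
\Delta\rho=\rho\,|\nabla\log\rho|^2-4\pi\rho.
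$$
Near a zero $\zeta$, the gradient of $\rho$ is bounded and the right side is $O(|z-\zeta|^{-1})$. The identity therefore holds on all of $\R^2$ in the sense of distributions. Since $w^2=u^2+v^2-2uv$ and $\nabla w=vb-ua$, we get
\begin{align*}
\Delta(w^2)&=4u^2|a|^2+4v^2|b|^2-2uv|a+b|^2-4\pi w^2\\
&=4|\nabla w|^2-2uv|a-b|^2-4\pi w^2.
\end{align*}
Test this against $\chi(z/R)$, where $\chi\in C_c^\infty(\R^2)$, $0\le\chi\le1$ and $\chi(0)=1$, and let $R\to\infty$. The left side tends to $0$ because $w\in L^2$, so Fatou's lemma gives $\int uv|a-b|^2\le2\|\nabla w\|_2^2$. Moreover $|Q|=v/u$ and $|Q'|=|Q|\,|a-b|$, whence
$$
\left\|\frac{uQ'}{1+|Q|^2}\right\|_2^2=\int\frac{|Q|}{(1+|Q|^2)^2}\,uv|a-b|^2\le\frac12\int uv|a-b|^2\le\|\nabla w\|_2^2.
$$
The claim follows from Proposition \ref{prop:first}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ADGY} R.~Alaifari, I.~Daubechies, P.~Grohs and R.~Yin, \emph{Stable phase retrieval in infinite dimensions}, Found. Comput. Math. 19 (2019), 869--900.

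\bibitem{APTW} R.~Alaifari, B.~Pineau, M.~A.~Taylor and M.~Wellershoff, \emph{Cheeger's constant for the Gabor transform and ripples}, arXiv:2512.18058.

\bibitem{BDPRT} S.~Bertolini, J.~de Dios Pont, B.~Pineau, J.~P.~G.~Ramos and M.~A.~Taylor, \emph{$L^2$-stability for STFT phase retrieval}, arXiv:2605.20527.

\bibitem{Carlen} E.~A.~Carlen, \emph{Some integral identities and inequalities for entire functions and their application to the coherent state transform}, J. Funct. Anal. 97 (1991), 231--249.

\bibitem{Cheeger} J.~Cheeger, \emph{A lower bound for the smallest eigenvalue of the Laplacian}, in: Problems in Analysis, Princeton Univ. Press, 1970, 195--199.

\bibitem{FG} H.~F\"uhr and M.~Getter, \emph{Cheeger bounds for stable phase retrieval in reproducing kernel Hilbert spaces}, arXiv:2512.24169.

\bibitem{GMR} S.~R.~Garcia, J.~Mashreghi and W.~T.~Ross, \emph{Finite Blaschke products: a survey}, arXiv:1512.05444.

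\bibitem{GR1} P.~Grohs and M.~Rathmair, \emph{Stable Gabor phase retrieval and spectral clustering}, Comm. Pure Appl. Math. 72 (2019), 981--1043. Numbering as in arXiv:1706.04374.

\bibitem{GR2} P.~Grohs and M.~Rathmair, \emph{Stable Gabor phase retrieval for multivariate functions}, J. Eur. Math. Soc. 24 (2022), 1593--1615. Numbering as in arXiv:1903.01104.

\bibitem{Rathmair} M.~Rathmair, \emph{Stable STFT phase retrieval and Poincar\'e inequalities}, arXiv:2407.00398.

\bibitem{Rudin} W.~Rudin, \emph{Function Theory in Polydiscs}, W.~A.~Benjamin, 1969.

\end{thebibliography}

\end{document}
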